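# Compressive sensing of k-sparse volumes using Õ(√k) projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel projection is the simplest locality-preserving map from a volume to a flat sensor. We ask how many projections are needed to recover every $k$-sparse volume with $N\times N\times N$ voxels, when the sensor is noisy and its bandwidth is comparable to that of the volume. The uniform guarantees we know of use at least about $\min(k,N)$ projections.

We show that $O(\sqrt k\log^5N)$ projections in uniformly random directions suffice. With high probability, $\ell_1$ minimization then achieves the $\ell_2/\ell_1$ guarantee for all volumes simultaneously, and only $O(k\log^3N)$ Fourier coefficients of the projections are needed. If $k\le N^2$ and the bandwidth is less than twice the Nyquist frequency, the number of projections is optimal up to logarithmic factors, among all choices of directions and decoders.

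## 1 Introduction

Compressive sensing acquires a signal $x$ through linear measurements $Ax$, and relies on sparsity to invert the process. Write $\mathrm{Err}_k(x)$ for the $\ell_1$ distance from $x$ to the nearest $k$-sparse vector. Given data $y$ with $\|y-Ax\|\le\eta$, the decoder should return $x^*$ with

$$\|x-x^*\|_2\le C\cdot \mathrm{Err}_k(x)/\sqrt k+C\eta. \tag{1}$$

This is the $\ell_2/\ell_1$ guarantee. It is *uniform* if a single $A$ works for every $x$.

Unstructured random matrices satisfy (1), but physical devices move light geometrically. Grant and Indyk [GI13] therefore studied matrices induced by Lipschitz hash functions from an image to a sensor array. They showed that $O(\log n)$ such maps suffice for sparse recovery of any fixed $n$-pixel image.

In X-ray and electron tomography, the scene has three dimensions and the sensor has two. The natural map is then a parallel projection, or *view*, and the number of views governs the cost of acquisition. Identify $x\in\mathbb R^{[N]^3}$ with the measure $\sum_px_p\delta_p$. The Fourier transform of its projection along $\theta$ is the restriction of $\hat x$ to the plane $\theta^\perp$. A sensor of bandwidth $B$ thus records $\hat x$ on the disc

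$$D_\theta=\{\xi\in\theta^\perp:|\xi|\le B\}.$$

For directions $\theta_1,\dots,\theta_T$, let $Ax$ be the list of these restrictions, with norm

$$\|Ax\|^2=\frac1T\sum_{i=1}^T\int_{D_{\theta_i}}|\hat x(\xi)|^2\,d\xi .$$

The sensor covers all frequencies of the grid when $B>\sqrt3\pi$.

Classically, order $N$ views resolve an arbitrary volume [CDK70]. If each view is treated as one random sample, the usual methods of compressive sensing require order $k$ views, up to logarithmic factors. The restricted isometry property of $A$ cannot do better: for $k\le N$, a string of $k$ voxels along $\theta_1$ has $\|Ax\|^2/\|x\|_2^2=\Omega(k/T)$.

### 1.1 Our Contribution

We show that the right number of views is about $\sqrt k$.

- **Recovery.** Let $B>\sqrt3\pi$. With high probability, $O(\sqrt k\log^5N)$ uniformly random views give the uniform guarantee (1) under $\ell_1$ minimization (Corollary 2.2). It is enough to measure $O(k\log^3N)$ Fourier coefficients of these views (Corollary 2.4).
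- **A sampling inequality.** Both results follow from Theorem 2.1, which needs no grid. With high probability, if a signed measure $z$ on $[-N,N]^3$ is invisible in $T$ random views, then its low-pass part has $L^2$ norm $O(\|z\|_1\log^5(NT)/T)$.
- **Optimality.** Let $B<2\pi$ and $k\le N^2$. Any directions that support (1) uniformly number $\Omega(\sqrt k/\log^{3/2}N)$. If they are coplanar and $k\le N$, they number $\Omega(k/\log^3N)$ (Theorem 3.1). In this range, random orientations are quadratically better than rotation about one axis, up to logarithmic factors.

The proof separates pairs of points at distance about $\sqrt k$. Near pairs are handled by equidistribution of the planes $\theta_i^\perp$. Far pairs rarely collide, and their effect can be estimated from a sample of about $\sqrt k$ points. Such samples are few enough for a union bound.

The main difficulty is that a signal may be visible in only a $2^{-j}$ fraction of the views. The union bound then permits only about $2^{-j}\sqrt k$ sample points. We show that the frequencies responsible lie in a set that has a short description and meets *every* plane through the origin in about a $2^{-j}$ fraction. Filtering to that set reduces the sampling noise by the required amount.

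### 1.2 Related work

Tomography supplied the motivating experiment of Candès, Romberg and Tao [CRT06], but their theorem concerns individually sampled frequencies, as do the uniform results of [RV08, HR16]. Sampling in blocks was analyzed in [BBW16]. The closest result is that of Alberti, Felisi, Santacesaria and Trapasso [AFST25]. They recover wavelet-sparse planar images from a number of random views proportional to the sparsity, up to logarithmic factors. Average-case results for tomography appear in [PS14]. We know of no earlier uniform guarantee at this resolution that uses polynomially fewer than $\min(k,N)$ views.

With unlimited resolution and no noise, the problem is different. For example, $O(\log k\log\log k)$ projections determine any $k$ points in the plane [MPS08]; see [DWT+25, LS26] for higher dimensions. Theorem 3.1 shows that logarithmic bounds cannot hold in our setting.

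Several ingredients of the proof have earlier sources. The separation at distance $\sqrt k$ comes from the analysis of folding in [GI13]. Replacing a signal by a sample of its points is Maurey's method, used in [RV08]. Lund and Potukuchi [LP20] used sampling to obtain square-root bounds for randomly punctured codes. Lemma 2.7 adapts the bush argument from the Kakeya problem [Bou91], and Lemma 2.9 is in the spirit of [HJ74]. The lower bound quantifies the fact that a surface is visible only along tangent rays [Qui93].

### 1.3 Notation

We write $[N]=\{0,\dots,N-1\}$ and take logarithms in base 2. Measures are real and finite, $\|z\|_1$ is total variation, and $\hat z(\xi)=\int e^{-i\xi\cdot p}\,dz(p)$. We write $a\lesssim b$ for $a\le Cb$. Constants may depend on the bandwidths. They depend on the parameter $\varepsilon$ only where this is indicated.

## 2 Compressive sensing of volumes via projections

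Throughout this section, the directions are independent and uniform on the sphere.

### 2.1 Sparse recovery and sampling on planes

**Theorem 2.1.** *Fix $0<B_0<B$. There is a constant $C$ such that, for all $N,T\ge2$, with probability at least $1-1/N$, every measure $z$ supported in $[-N,N]^3$ satisfies*

$$\Big(\int_{|\xi|\le B_0}|\hat z|^2\Big)^{1/2}\le C\|Az\|+\frac{C\log^5(NT)}{T}\,\|z\|_1 .$$

**Corollary 2.2.** *Fix $B>\sqrt3\pi$. Let $N\ge2$, $1\le k\le N^3$ and $T\ge C\sqrt k\log^5N$, with $C$ a large constant. With probability at least $1-1/N$, for all $x,y,\eta$ with $\|y-Ax\|\le\eta$, every minimizer $x^*$ of $\|x'\|_1$ subject to $\|y-Ax'\|\le\eta$ satisfies (1).*

*Proof.* Theorem 2.1 with $B_0=\sqrt3\pi$ and Parseval's identity give

$$\|v\|_2\le C'\|Av\|+\frac{\|v\|_1}{8\sqrt k}\qquad\text{for all }v\in\mathbb R^{[N]^3}. \tag{2}$$

Take $v=x^*-x$, so that $\|Av\|\le2\eta$. Let $S$ index the $k$ largest entries of $x$. Minimality gives
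$$\|v\|_1\le2\|v_S\|_1+2\,\mathrm{Err}_k(x)\le2\sqrt k\|v\|_2+2\,\mathrm{Err}_k(x).$$
Substitute this into (2) and rearrange. ∎

The corollary also applies to ordinary X-ray images of a volume made of cubical voxels. The Fourier transform of the unit cube is bounded away from zero on any ball of radius $B<2\pi$, so it can be divided out.

To reduce the number of measurements, we use the following result of Haviv and Regev [HR16].

**Fact 2.3.** *Let $M$ be an $n\times n$ complex matrix with entries of modulus at most 1, with $n$ sufficiently large, and let $\mu>0$ be sufficiently small. For some $m=O(\mu^{-1}\log n\log^2(1/\mu))$, choose $m$ rows uniformly and independently. With probability $1-n^{-\Omega(\log(1/\mu))}$, for every $v$, the mean of $|(Mv)_j|^2$ over the chosen rows is at least half its mean over all rows, minus $\mu\|v\|_1^2$.*

**Corollary 2.4.** *In Corollary 2.2, let $T=\lceil C\sqrt k\log^5N\rceil$ and let $N$ be sufficiently large. There is a random choice of $m=O(k\log^3N)$ frequencies $\xi_j$ in the $T$ discs for which the conclusion holds, with probability at least $1-2/N$, for $A'x=m^{-1/2}(\hat x(\xi_j))_{j\le m}$.*

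*Proof.* Place congruent grids of mesh $N^{-10}$ on the discs. Since $|\hat v|^2$ is $O(N\|v\|_1^2)$-Lipschitz, $\|Av\|^2$ is at most a constant times the mean of $|\hat v|^2$ over the grids, plus $O(N^{-9}\|v\|_1^2)$. Apply Fact 2.3 to the corresponding Fourier matrix, padded with zero columns, with $\mu=c/k$. For small $c$, this gives (2) for $A'$ with 4 in place of 8. The proof of Corollary 2.2 then applies unchanged. ∎

### 2.2 Views as lines in the plane

We treat one cone of frequencies at a time, using coordinates $\xi=t(1,a,b)$. The plane $\xi_3=u\xi_1+v\xi_2$ becomes the line $\ell(a)=u+va$ in the $(a,b)$-plane.

Fix a smooth function $0\le\chi(t,a)\le1$ that equals 1 on $[1,2]\times[-1,1]$ and is supported in $[\frac12,3]\times[-2,2]$. For a measure $z$ and a function $H$, define

$$G(a,b)=\int\chi(t,a)\,|\hat z(t,ta,tb)|^2\,dt,\qquad XH(\ell)=\int_{-2}^2H(a,\ell(a))\,da .$$

Let $Q=[-1,1]^2$ and $Q^+=[-2,2]\times[-7,7]$. Let $\sigma$ be the uniform distribution on the set $U$ of lines with $|u|\le4$ and $|v|\le1$. For $H\ge0$,

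$$\frac18\int_QH\le\int XH\,d\sigma\le\frac18\int_{\mathbb R^2}H. \tag{3}$$

Let $\sigma_T$ be the empirical distribution of $T$ independent lines drawn from $\sigma$.

**Proposition 2.5.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $P\subset\mathbb R^3$ have $n\ge2$ points, let $R\ge C_\varepsilon$ be a power of two, and let $T\ge C_\varepsilon R\log^4(nR)$. With probability at least $1-1/n$, every measure $z$ on $P$ satisfies*

$$\int_QG\le32\int XG\,d\sigma_T+\varepsilon\int_{Q^+}G+C_\varepsilon\frac{\log R}{R^2}\|z\|_1^2 .$$

*Proof of Theorem 2.1 from Proposition 2.5.* Let $\|z\|_1=1$. We may assume that $T/\log^5(NT)$ exceeds a large constant, since otherwise $|\hat z|\le1$ gives the claim.

Fix a real even Schwartz function $\zeta$ with $0\le\hat\zeta\le1$, such that $\hat\zeta=1$ for $|\xi|\le B_0$ and $\hat\zeta=0$ for $|\xi|\ge B$. Restrict $z*\zeta$ to $[-N-T,N+T]^3$, and move the mass of each cell of $T^{-1}\mathbb Z^3$ to a corner of that cell. The resulting measure $z'$ lies on a fixed set $P$ with $(NT)^3\le|P|\le(NT)^{O(1)}$, and

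$$\|z'\|_1\lesssim1,\qquad|\hat z'(\xi)-\hat\zeta(\xi)\hat z(\xi)|\lesssim(1+|\xi|)/T. \tag{4}$$

For a uniform direction, the parameters $(u,v)$ of $\theta^\perp$ have a density bounded below on $U$. Their law is therefore a mixture in which $\sigma$ has constant weight. Except with probability $e^{-\Omega(T)}$, we can select $\Omega(T)$ views that are independent with law $\sigma$. Do this for each of the three cyclic orders of the coordinates.

For each order, apply the proposition to the dilates of $z'$ by $\lambda=B2^{-i}$, for $1\le i\le\lceil\log T\rceil$, with $R=\Theta_\varepsilon(T/\log^4(NT))$. All applications succeed with probability at least $1-1/N$. Multiply each inequality by $\lambda^3$ and add.

Up to the symmetry $\xi\mapsto-\xi$, the frequency regions on the left cover the ball of radius $B$, apart from a set of volume $O(T^{-3})$. The regions on the right lie in $|\xi|\lesssim B$ and have bounded overlap. Moreover, $\lambda^3XG(\ell)$ is at most $O(\lambda)$ times the integral of $|\hat z'|^2$ over the corresponding part of the plane of $\ell$. Writing $I=\int|\hat\zeta\hat z|^2$ and using (4), we get

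$$I\lesssim\|Az\|^2+\varepsilon I+C_\varepsilon R^{-2}\log R .$$

Take $\varepsilon$ to be a small constant and absorb the term $\varepsilon I$. ∎

### 2.3 Near pairs and heavy views

It remains to prove Proposition 2.5, and it is enough to do so with $O(\varepsilon)$ in place of $\varepsilon$. Assume $\|z\|_1=1$, so that $0\le G\le3$.

From now on, convolutions act in the variable $b$ only, and $f_R(b)=Rf(Rb)$. Let $w(b)=(1+|b|)^{-4}$, and fix two real even Schwartz functions:

- $\kappa$, with $\hat\kappa=1$ on $[-2,2]$ and $\hat\kappa=0$ outside $[-3,3]$;
- $\varphi\ge0$, with $\int\varphi=1$ and $\hat\varphi=0$ outside $[-1,1]$.

Then $w(b)w(b')\le w(b\pm b')$, $w*w\lesssim w$, $\varphi\lesssim w^2$, and $|\kappa|\le C_0w$ for a constant $C_0\ge1$. Put $m=1_Q*\varphi_R$. For large $R$ we have $m\ge1/4$ on $Q$.

Let $\delta$ be the least integer power of two with

$$\delta\ge\int_{Q^+}G+C_3\frac{\log R}{R^2},$$

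where $C_3$ is large in terms of $\varepsilon$, and $C_\varepsilon$ is chosen afterwards. There are $O(\log R)$ possible values of $\delta$. Since $w_R$ has mass $O(R^{-3})$ outside $[-1,1]$,

$$\int G\cdot(1_Q*w_R)\lesssim\delta,\qquad\int m\cdot(G+G*w_R)\lesssim\delta. \tag{5}$$

Put $\tau=\sigma+\sigma_T$. Divide the slopes $[-1,1]$ into *classes* of equal length $\gamma$, a small constant multiple of $\varepsilon$.

**Lemma 2.6.** *With probability at least $1-1/(2n)$, the following hold for all $|a|\le2$.*

1. *For every interval $I$ of length $1/R$ and every class, the lines of that class with $\ell(a)\in I$ have $\tau$-mass $O(\gamma/R)$.*
2. *For $|b|\le7$, we have $\big|\int m(a,\ell(a))\,\kappa_R(\ell(a)-b)\,d(\sigma_T-\sigma)(\ell)\big|\le\varepsilon$.*

*Proof.* In part 1, the $\sigma$-mass is $O(\gamma/R)$. Apply the Chernoff bound to a $1/R$-net of values of $a$ and to $O(R)$ slightly enlarged intervals.

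In part 2, the integrand vanishes for $|a|>1$. Otherwise it has size and variance $O(R)$, and is $O(R^2)$-Lipschitz in $(a,b)$. Apply Bernstein's inequality on a net.

The total failure probability is $(R/\varepsilon)^{O(1)}e^{-\Omega(\varepsilon^2T/R)}$. ∎

We measure how heavy a view is by

$$Z(\ell)=X(G*w_R)(\ell),\qquad W_j=\{\ell\in U:Z(\ell)>2^j\delta\}.$$

Let $J=\log R$ and $s_j=R/2^j$. The next lemma sorts frequencies by the weight of the views that pass near them. It is proved in the appendix.

**Lemma 2.7.** *On the event of Lemma 2.6, every $z$ admits a partition $Q=\Omega_0\cup\dots\cup\Omega_J$ with the following properties, where*

$$m_j=1_{\Omega_j}*\varphi_R,\qquad Y_j=X(m_jG),\qquad Z_j=X\big(m_j\cdot(G*w_R)\big).$$

1. *The set $\Omega_j$ belongs to a family of $\exp(O_\varepsilon(s_j\log^2R))$ sets that depends on neither $z$ nor $\sigma_T$.*
2. *For every non-vertical line $\ell$, we have $Xm_j(\ell)\le\alpha_j$, where $\alpha_j=O_\varepsilon(2^{-j}\log R)$.*
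3. $\displaystyle\sum_j\Big(\int_{W_{j+5}}Z_j\,d\tau+\int_{W_{j+5}}Y_j\,d\sigma\Big)\lesssim\varepsilon\delta.$

### 2.4 Far pairs

We can write $G=\sum_{p,q}z_pz_q\,g_{p-q}$, where

$$g_x(a,b)=\int\chi(t,a)\cos\big(t(x_1+ax_2+bx_3)\big)\,dt .$$

Let $g_x^{\rm far}=g_x-g_x*\kappa_R$. This inserts the factor $1-\hat\kappa(tx_3/R)$ in the integral, so $g_x^{\rm far}=0$ unless $|x_3|\ge2R/3$. With $K^j_x=X(m_jg_x^{\rm far})$, we have $Y_j=Y_j^{\rm near}+Y_j^{\rm far}$, where

$$Y_j^{\rm near}=X\big(m_j\cdot(G*\kappa_R)\big),\qquad Y_j^{\rm far}=\sum_{p,q}z_pz_qK^j_{p-q}.$$

Note that $|Y_j^{\rm near}|\le C_0Z_j\le C_0Z$. The next two lemmas are also proved in the appendix.

**Lemma 2.8.** *Let $F=X(G-G*\kappa_R)$ and $M^j_p=\sum_qz_qK^j_{p-q}$. For all $j$, $x$ and $p$:*

1. $\int|F|\,d\sigma\lesssim R^{-2}$.
2. *$|K^j_x|\lesssim\alpha_j$ and $\int(K^j_x)^2\,d\sigma\lesssim\alpha_j/R^2$.*
3. *$(M^j_p)^2\lesssim\alpha_j(Y_j+Z_j)$ and $\int(M^j_p)^2\,d\sigma\lesssim\delta/R$.*

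We will estimate $Y_j^{\rm far}$ from a sample of points and then clip the estimate, which introduces a bias. Lemma 2.8 controls this bias under $\sigma$. We must also control it under $\sigma_T$, even though $z$ may depend on $\sigma_T$. The following lemma does so by expressing the bias through bounded functions of the sample.

Fix a smooth, odd, nondecreasing, 1-Lipschitz function $\psi$ with $\psi(y)=y$ on $[-1,1]$, $|\psi|\le2$ and $|\psi''|\lesssim1$.

**Lemma 2.9.** *Let $p_1,\dots,p_s,q_1,\dots,q_s$ be independent samples from a distribution on a finite set. Let $f$ be a real symmetric kernel with $|f|\le1$ and $|s\,\mathbb E_qf(p,q)|\le1$ for all $p$. Put*
$$S=\sum_{i,i'}f(p_i,q_{i'}),\qquad V=\sum_{i,i'}f(p_i,q_{i'})^2,$$
*and let $S'$ be an independent copy of $S$. For an absolute constant $C_2$,*

$$|\mathbb E\psi(S)-\psi(\mathbb ES)|\le C_2\,\mathbb E\big[\min(1,V)+\min(1,(S-S')^2)\big].$$

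### 2.5 Proof of Proposition 2.5

Assume the event of Lemma 2.6. Fix a level $j$, and put $s=s_j$ and $\Lambda=64C_02^j\delta$. Then

$$C_0Z\le\Lambda/2\ \text{ on }U\setminus W_{j+5},\qquad s\Lambda=64C_0R\delta,\qquad\frac{\alpha_j}{s^2\Lambda}=\frac{O_\varepsilon(1)}{C_3}. \tag{6}$$

Sample points from the distribution $|z|$. For each line $\ell$, use these same points to form $S$, $V$ and $S'$ from the kernel

$$f(p,q)=\operatorname{sgn}(z_p)\operatorname{sgn}(z_q)\,\frac{K^j_{p-q}(\ell)}{s^2\Lambda}.$$

Below, $\mathbb E$ refers to this sampling only. We have $\Lambda\,\mathbb ES=Y_j^{\rm far}(\ell)$. Define the test function

$$\Phi_j(\ell)=\Lambda\psi(S)-C_2\Lambda\big[\min(1,V)+\min(1,(S-S')^2)\big].$$

It satisfies $\Phi_j\le2\Lambda$ and $|\Phi_j|\lesssim\Lambda$.

**Step 1: a pointwise bound.** We claim that, on every line of $U$,

$$Y_j\ge Y_j^{\rm near}+\mathbb E\Phi_j-3C_0Z_j1_{W_{j+5}}. \tag{7}$$

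If $C_0Z_j>\Lambda$, then the line is in $W_{j+5}$ and the right side is at most 0. Otherwise $|Y_j^{\rm near}|\le\Lambda$ and the right side is at most $3\Lambda$, so we may also assume $Y_j\le3\Lambda$.

In this remaining case, Lemma 2.8 gives

$$|f|\lesssim\frac{\alpha_j}{s^2\Lambda},\qquad|s\,\mathbb E_qf(p,q)|=\frac{|M_p^j|}{s\Lambda}\lesssim\Big(\frac{\alpha_j}{s^2\Lambda}\Big)^{1/2}.$$

By (6), both quantities are at most 1 when $C_3$ is large. Lemma 2.9 gives $\mathbb E\Phi_j\le\Lambda\psi(Y_j^{\rm far}/\Lambda)$. Since $Y_j\ge0$, we have $Y_j^{\rm far}\ge-\Lambda$, and so $\Lambda\psi(Y_j^{\rm far}/\Lambda)\le Y_j^{\rm far}$. This proves (7).

**Step 2: the mean under $\sigma$.** Terms of $S$ that share no sample point are independent. Hence $\operatorname{Var}S\le\mathbb EV+2s\,\mathbb E_p(s\,\mathbb E_qf)^2$. By Lemma 2.8 and (6),

$$\Lambda\int(\mathbb EV+\operatorname{Var}S)\,d\sigma\lesssim\frac{\alpha_j}{R^2s^2\Lambda}+\frac{\delta}{Rs\Lambda}\lesssim R^{-2}. \tag{8}$$

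Taylor's formula and the inequality $\psi(y)\ge\min(y,1)$ now give

$$\int\mathbb E\Phi_j\,d\sigma\ge\int Y_j^{\rm far}\,d\sigma-\int(Y_j^{\rm far}-\Lambda)_+\,d\sigma-O(R^{-2}).$$

Outside $W_{j+5}$, we have $Y_j^{\rm far}\le XG+C_0Z\le|F|+2C_0Z\le|F|+\Lambda$. On $W_{j+5}$, we use $Y_j^{\rm far}\le Y_j+C_0Z_j$. By part 1 of Lemma 2.8,

$$\int\mathbb E\Phi_j\,d\sigma\ge\int Y_j^{\rm far}\,d\sigma-\int_{W_{j+5}}(Y_j+C_0Z_j)\,d\sigma-O(R^{-2}). \tag{9}$$

We also need a second moment. Pointwise,
$$\Phi_j^2\lesssim\Lambda|Y_j^{\rm far}|+\Lambda^2\big[(S-\mathbb ES)^2+V+(S-S')^2\big].$$
By (3) and (5), $\int|Y_j^{\rm far}|\,d\sigma\lesssim\delta$. Together with (8), this gives

$$\mathbb E\int\Phi_j^2\,d\sigma\lesssim\Lambda\delta. \tag{10}$$

**Step 3: the union bound.** The function $\Phi_j$ is determined by $\delta$, the set $\Omega_j$, and $4s$ points of $P$ with their signs. By Lemma 2.7, it lies in a fixed family of at most $e^h$ functions, where $h=\Theta_\varepsilon(s\log^2(nR))$. By Bernstein's inequality, except with probability $e^{-h}$, every member satisfies

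$$\int\Phi_j\,d(\sigma-\sigma_T)\lesssim\Big(\frac hT\int\Phi_j^2\,d\sigma\Big)^{1/2}+\frac{\Lambda h}T .$$

This event does not depend on $z$. It holds for all levels with probability at least $1-1/(2n)$.

Since $s\Lambda\lesssim R\delta$, the hypothesis on $T$ gives $\Lambda h/T\le\varepsilon^2\delta/(J+1)^2$. Average over the sampled points, using Jensen's inequality and (10):

$$\int\mathbb E\Phi_j\,d\sigma_T\ge\int\mathbb E\Phi_j\,d\sigma-O\Big(\frac{\varepsilon\delta}{J+1}\Big). \tag{11}$$

**Step 4: summing the levels.** We have $\sum_jm_j=m\le1$. Part 2 of Lemma 2.6 gives

$$\Big|\int\sum_jY_j^{\rm near}\,d(\sigma_T-\sigma)\Big|\le\varepsilon\int_{Q^+}G+O(R^{-3})\lesssim\varepsilon\delta .$$

Integrate (7) against $\sigma_T$, apply (11) and (9), and sum over $j$. By Lemma 2.7, the terms supported on the sets $W_{j+5}$ total $O(\varepsilon\delta)$. Also, $(J+1)R^{-2}\lesssim\varepsilon\delta$ when $C_3\ge1/\varepsilon$. Therefore

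$$\int XG\,d\sigma_T\ge\int X(mG)\,d\sigma-O(\varepsilon\delta)\ge\frac1{32}\int_QG-O(\varepsilon\delta),$$

where the last step uses (3). The definition of $\delta$ completes the proof. ∎

## 3 Impossibility of Stable Recovery from Fewer Views

We now allow arbitrary directions.

**Theorem 3.1.** *Fix $0<B<2\pi$. There is a constant $C$ such that, for $N\ge C$ and any $T\le N/(C\log N)$ directions, some $v\in\mathbb R^{[N]^3}$ with at most $CT^2\log^3N$ nonzero entries satisfies*
$$\|v\|_2\ge1,\qquad\|Av\|\le N^{-10}.$$
*If the directions are coplanar, $CT\log^3N$ nonzero entries suffice.*

No decoder can distinguish $v$ from $0$ at noise level $N^{-10}$. This gives the lower bounds stated in Section 1.1.

*Proof.* For a uniform unit vector $\omega$, we have $\Pr[|\omega\cdot\theta_i|<1/(2T)]\le1/(2T)$. Fix an $\omega$ that avoids all $T$ of these events.

Let $\lambda=(2\pi-B)/2$ and $L=C'\sqrt{\log N}$, with $C'$ large. Let the linear map $M$ stretch by $L$ along $\omega$ and by $LT$ on $\omega^\perp$. Define

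$$v_p=e^{-|M^{-1}p|^2/2}\cos(\lambda\,\omega\cdot p),\qquad p\in\mathbb Z^3 .$$

By Poisson summation,

$$|\hat v(\xi)|\lesssim\det M\sum_{\nu\in2\pi\mathbb Z^3}\ \sum_\pm e^{-|M(\xi-\nu\pm\lambda\omega)|^2/2}.$$

Let $\xi\in D_{\theta_i}$, and write $\xi=r\omega+\xi'$ with $\xi'\perp\omega$. From $\xi\cdot\theta_i=0$ we get $|\xi'|\ge|r|/(2T)$. Hence

$$|M(\xi\pm\lambda\omega)|\ge L\max(|r\pm\lambda|,|r|/2)\ge L\lambda/4 .$$

For $\nu\ne0$, we have $|\xi-\nu\pm\lambda\omega|\ge|\nu|-B-\lambda\ge\lambda|\nu|/(2\pi)$. So $|\hat v|\le N^{-12}$ on all the discs when $C'$ is large.

Discard the entries with $|M^{-1}p|>L$. Their total mass is $O(\det M\cdot e^{-L^2/4})\le N^{-12}$. There remain $O(L^6T^2)$ entries, all within distance $L^2T$ of the origin, and $v_0=1$. Translate them into $[N]^3$.

If the directions lie in a plane, choose $\omega$ in that plane; the same probability bound holds. Stretch by $LT$ only along the direction in that plane perpendicular to $\omega$, and by $L$ in the other two directions. The estimates are unchanged, and $O(L^6T)$ entries remain. ∎

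A polynomial number of maps is also necessary for general locality-preserving hash functions. This is in contrast with the planar setting of [GI13].

**Proposition 3.2.** *Consider $T$ maps $[N]^3\to\mathbb Z^2$ with Lipschitz constant at most $K$, where $K\ge1$. Each sensor records an arbitrary weighted sum of the voxels mapped to it. If the measurements determine all $k$-sparse vectors, where $k\le N^3$, then $T=\Omega(k^{1/3}/K^2)$.*

*Proof.* A cube of side $r=\lfloor k^{1/3}\rfloor$ reaches $O(K^2r^2)$ sensors under each map. Injectivity on the vectors supported in this cube requires $r^3=O(TK^2r^2)$. ∎

## A Appendix

### A.1 Proof of Lemma 2.7

Lemma 2.6 gives $\int w_R(\ell(a)-b)\,d\tau(\ell)\lesssim1$, and each class contributes $O(\gamma)$ to this integral. The part of $G$ outside $Q^+$ contributes $O(R^{-3})$ to $Z$ on $U$. Hence $\int Z\,d\tau\lesssim\delta$, and $Z\le2R\delta$ on $U$. It follows that $\tau(W_j)\lesssim2^{-j}$ and $W_{J+1}=\emptyset$. Define

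$$h_j(a,b)=\int_{W_j}w_R(\ell(a)-b)\,d\tau(\ell).$$

**Covering the points with $h_j>\varepsilon$.** Let $1\le j\le J$, and let $(a,b)\in Q$ satisfy $h_j(a,b)>\varepsilon$. For a suitable $\rho=O(1/\varepsilon)$, the lines with $|\ell(a)-b|>\rho/R$ contribute at most $\varepsilon/4$. Discard them.

Each class contributes at most $\varepsilon/8$, by the choice of $\gamma$. The classes that contribute less than $\varepsilon\gamma/8$ total at most $\varepsilon/4$. So at least four classes contribute $\varepsilon\gamma/8$ or more, and two of these are nonadjacent. Since $w_R\le R$, each of the two contains lines of $W_j$, of $\tau$-mass at least $\varepsilon\gamma/(8R)$, that pass within vertical distance $\rho/R$ of $(a,b)$.

Divide $Q$ into squares of side $1/R$. Choose a point with $h_j>\varepsilon$ from each square that has one. If there are any, draw $\Theta_\varepsilon(s_j\log R)$ independent lines from the normalized restriction of $\tau$ to $W_j$. With positive probability, they hit both of the above sets of lines for every chosen point. Round their parameters to multiples of $1/R$, and call the resulting list $\mathcal L_j$. If no point was chosen, let $\mathcal L_j$ be empty.

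Let $\Gamma_j$ be the set of points of $Q$ that lie within vertical distance $(\rho+4)/R$ of two lines of $\mathcal L_j$ whose slopes differ by at least $\gamma/2$. It contains every point of $Q$ with $h_j>\varepsilon$. Put $\Gamma_0=Q$ and

$$\Omega_j=\Gamma_j\setminus\bigcup_{j<i\le J}\Gamma_i .$$

These sets partition $Q$, and $h_{j+1}\le\varepsilon$ on $\Omega_j$.

**Part 1.** The set $\Omega_j$ is determined by the lists $\mathcal L_i$ with $i\ge\max(j,1)$. They have total length $O_\varepsilon(s_j\log R)$, and each entry has $O(R^2)$ possible values.

**Part 2.** The case $j=0$ is trivial, so let $j\ge1$, and let $\ell$ be any non-vertical line. Each point of $\ell\cap\Gamma_j$ is within $(\rho+4)/R$ of a line of $\mathcal L_j$ whose slope differs from that of $\ell$ by at least $\gamma/4$. Each such line accounts for an interval of values of $a$ of length $O_\varepsilon(1/R)$. Thus
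$$X1_{\Omega_j}(\ell)=O_\varepsilon(2^{-j}\log R).$$
The value $Xm_j(\ell)$ is an average of this quantity over translates of $\ell$.

**Part 3.** The properties of $w$ give

$$\varphi_R(y-b')\,w_R(y-b)\lesssim w_R(y-b')\,w_R(b-b').$$

Put $y=\ell(a)$, and integrate over $\ell\in W_{j+1}$ and over those $b'$ with $(a,b')\in\Omega_j$. Since $h_{j+1}\le\varepsilon$ on $\Omega_j$,

$$\int_{W_{j+1}}Z_j\,d\tau\lesssim\varepsilon\int G\cdot(1_{\Omega_j}*w_R).$$

For the other term, note that changing the intercept of a line by at most $1/R$ changes $Z$ by a factor of at most 16. Every line in $W_{j+5}$ therefore has an adjacent interval of translates, of length $1/R$, inside $W_{j+1}$. So for $H\ge0$,

$$\int_{W_{j+5}}XH\,d\sigma\lesssim\int_{W_{j+1}}X(H*w_R)\,d\sigma\le\int H\,h_{j+1}.$$

We also have $h_{j+1}(a,b)\le h_{j+1}(a,b')/w(R(b-b'))$. With $\varphi\lesssim w^2$, this gives $m_jh_{j+1}\lesssim\varepsilon\,(1_{\Omega_j}*w_R)$. Taking $H=m_jG$,

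$$\int_{W_{j+5}}Y_j\,d\sigma\lesssim\varepsilon\int G\cdot(1_{\Omega_j}*w_R).$$

Sum both estimates over $j$ and apply (5). ∎

### A.2 Proof of Lemma 2.8

We may assume $|x_3|\ge2R/3$, since otherwise $g_x^{\rm far}=0$. The amplitude $\chi(t,a)(1-\hat\kappa(tx_3/R))$ has derivatives of each order bounded independently of $x$ and $R$. This is because its second factor is constant on the support of $\chi$ when $|x_3|\ge6R$.

**Part 1.** In the variables $(t,ta)$, the integral $Xg_x^{\rm far}(\ell)$ is the real part of the Fourier transform of a smooth compactly supported amplitude, evaluated at $(x_1+ux_3,\,x_2+vx_3)$. Therefore

$$|Xg_x^{\rm far}(\ell)|\lesssim\big(1+|x_1+ux_3|+|x_2+vx_3|\big)^{-3}.$$

Its integral over $(u,v)$ is $O(x_3^{-2})=O(R^{-2})$. Sum over $x=p-q$ with weights $|z_pz_q|$.

**A smoothing estimate.** Let $H\in L^2$ be supported in $|a|\le2$. Suppose that its Fourier transform $\tilde H(a,\beta)$ in the variable $b$ vanishes for $|\beta|<\beta_0$.

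The Fourier transform of $XH$ in $u$ is $\int\tilde H(a,\beta)e^{i\beta va}\,da$. By Plancherel's theorem, the integral of its squared modulus over $v\in\mathbb R$ is $\frac{2\pi}{|\beta|}\int|\tilde H(a,\beta)|^2\,da$. Integrating over $\beta$,

$$\int|XH|^2\,d\sigma\lesssim\|H\|_2^2/\beta_0. \tag{12}$$

The $b$-frequencies of $g_x^{\rm far}$ have modulus at least $\max(2R,|x_3|/2)$. Those of $m_j$ have modulus at most $R$. So those of $m_jg_x^{\rm far}$ have modulus at least $\max(R,|x_3|/4)$.

**Part 2.** Since $|g_x^{\rm far}|\lesssim1$, we have $|K_x^j|\lesssim Xm_j\le\alpha_j$.

Integration by parts in $t$ gives $|g_x^{\rm far}|\lesssim(1+|y|)^{-1}$, where $y=x_1+ax_2+bx_3$. Each level set of $y$ is a non-vertical line, to which part 2 of Lemma 2.7 applies. Since $m_j^2\le m_j$,

$$\|m_jg_x^{\rm far}\|_2^2\lesssim\frac{\alpha_j}{|x_3|}\int\frac{dy}{(1+|y|)^2}\lesssim\frac{\alpha_j}{|x_3|}.$$

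Now (12) gives the bound $O(\alpha_j/x_3^2)=O(\alpha_j/R^2)$.

**Part 3.** With $\xi=t(1,a,b)$, let

$$H_p=\sum_qz_qg_{p-q}=\operatorname{Re}\int\chi(t,a)\,e^{i\xi\cdot p}\,\hat z(\xi)\,dt .$$

Cauchy–Schwarz gives $H_p^2\lesssim G$ and $(H_p*\kappa_R)^2\lesssim G*w_R$. We have
$$M_p^j=X\big(m_j\cdot(H_p-H_p*\kappa_R)\big),$$
so Cauchy–Schwarz along $\ell$ gives the pointwise bound. The integral bound follows from (12) with $\beta_0=R$, together with (5). ∎

### A.3 Proof of Lemma 2.9

Let $\Delta$ denote the expectation on the right side of the lemma. Since $|\psi|\le2$, we may assume that $\Delta$ is less than a small constant. We repeatedly use the following consequence of Cauchy–Schwarz, valid for any random variable $Y\ge0$ that is not almost surely zero:

$$\mathbb E\min(1,Y)\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}. \tag{13}$$

**Removing large rows.** Call $p$ *bad* if $s\,\mathbb E_qf(p,q)^2>1$, and let $\beta=s\Pr[p\text{ is bad}]$. Some $p_i$ is bad with probability at least $1-e^{-\beta}$. Given this, its row in $V$ is a sum of independent variables in $[0,1]$ with mean greater than 1. By (13), $\Delta\ge(1-e^{-\beta})/3$. So $\beta\lesssim\Delta$, and in particular $\beta\le1$.

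Let $f_0$ equal $f$ when neither argument is bad, and 0 otherwise. Define $S_0$, $S_0'$ and $V_0$ from $f_0$ in the same way as $S$, $S'$ and $V$. The hypotheses on $f$ and inclusion–exclusion give

$$\Pr[S\ne S_0]\le2\beta,\qquad|\mathbb ES-\mathbb ES_0|\le2\beta+\beta^2,\qquad|s\,\mathbb E_qf_0(p,q)|\le2. \tag{14}$$

**The quadratic part.** Let $\mu=\mathbb EV_0$. Expand $V_0^2$ according to whether two terms share no index, only a row, only a column, or both. Every row and column of $f_0$ has $s\,\mathbb Ef_0^2\le1$, so $\mathbb EV_0^2\le\mu^2+3\mu$. By (13), $\mu/(\mu+4)\le\Delta$, and hence $\mu\lesssim\Delta$.

**The linear part.** Write $S_0-\mathbb ES_0=L+D$, where

$$L=\sum_i\big(r(p_i)+r(q_i)\big),\qquad r(p)=s\big(\mathbb E_qf_0(p,q)-\mathbb Ef_0\big).$$

The remainder $D$ is the sum of the doubly centered kernel over all pairs. Its terms are orthogonal, so $\mathbb ED^2\le\mu$.

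Decompose $S_0'$ in the same way. Since $L-L'=(S_0-S_0')-(D-D')$,

$$\mathbb E\min\big(1,(L-L')^2\big)\lesssim\Delta+\beta+\mu\lesssim\Delta .$$

By (14), $L-L'$ is a sum of independent centered variables bounded by 4. If its variance is $\nu$, its fourth moment is at most $3\nu^2+16\nu$. By (13), $\nu/(3\nu+17)\lesssim\Delta$, and hence $\nu\lesssim\Delta$.

We conclude that $\operatorname{Var}S_0\lesssim\Delta$. Taylor's formula gives $|\mathbb E\psi(S_0)-\psi(\mathbb ES_0)|\lesssim\Delta$. By (14), replacing $S_0$ with $S$ changes each of these two terms by $O(\Delta)$. ∎
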